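# Coresets for Decision Trees of Arbitrary Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-tree is a decision tree with at most $k$ leaves, and its loss on a dataset is its sum of squared errors. Small coresets for $k$-trees are known when the dataset is a *signal*, that is, a fully labeled matrix. For general datasets, no small summary approximates the loss of every tree.

We show that the signal assumption is not needed for training. Fix a dimension $d$ and an error $\varepsilon>0$. For *every* set of $N$ labeled points in $\mathbb R^d$, a deterministic algorithm computes a binning of the features and a small weighted subset of the data in time
$$O(N\log N)+k^{O(\log\log k)}\log^{2d+2}N .$$
From these it obtains a tree with at most $(1+\varepsilon)k$ leaves and at most $1+\varepsilon$ times the loss of the best $k$-tree. The time is near-linear for all $k\le N^{c/\log\log N}$, where $c=c(d,\varepsilon)>0$. Earlier near-linear methods with such a loss guarantee on general data multiply the number of leaves by a polylogarithmic factor, or take time exponential in $k$. Under the Exponential Time Hypothesis, the additional leaves cannot be avoided.

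The proof rests on a merging theorem for forests. Every forest of $k$-trees can be merged into one $(1+\varepsilon)k$-tree, each of whose leaves is left uncut by a $k^{-O(\log\log k)}$ fraction of the forest.

## 1 Introduction

A decision tree splits the feature space by axis-parallel cuts and predicts one label in each resulting box. Trees are usually grown greedily [3], often after every feature has been discretized into a few bins [8]. Neither step guarantees a loss close to that of the best tree.

**The goal** is to compete with the best $k$-tree for a given dataset, in about the time needed to sort it.

**Challenges.**

**(i) Computation time.** Dynamic programming finds an optimal tree, but its running time grows like $N^{2d+1}$ [9].

**(ii) Relative error.** A single point on the wrong side of a threshold may cost more than the entire optimal loss. Uniform samples and quantile bins therefore give no multiplicative guarantee.

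**(iii) Dependent thresholds.** The best position for a cut depends on the exact positions of the cuts above it. Good thresholds cannot be chosen one feature at a time.

### 1.1 Coresets

A coreset is a small summary on which a model can be trained in place of the full data. Jubran, Sanches, Newman and Feldman [7] constructed one for decision trees of two-dimensional signals. It has size polynomial in $k\log(N)/\varepsilon$ and approximates the loss of every $k$-tree.

That guarantee is impossible for general data [7, 13]. Suppose all labels are $0$. A tree with $2d+1$ leaves can predict $1$ at one location and $0$ elsewhere, so any multiplicative estimate of its loss reveals whether a data point lies there. Still, the authors of [7] observed that their coreset works well on data that are not signals, and they asked which properties of real data explain this.

### 1.2 A coreset for every dataset

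We show that no property of the data is required when the purpose is to find a good tree. The summary only has to evaluate a family of trees that competes with all trees.

**Definition 1 (Loss).** A *dataset* $D$ is a multiset of $N$ pairs $(x,y)\in\mathbb R^d\times\mathbb R$. The loss of a function $T$ is $\ell(D,T)=\sum_{(x,y)\in D}(T(x)-y)^2$. Its minimum over all $k$-trees is $\mathrm{opt}_k(D)$.

A *grid* $G$ partitions each axis into intervals called *bins*. A *cell* is a product of bins, one per axis. A *$G$-tree* cuts only between bins.

**Definition 2 (Grid coreset).** A *$(k,\varepsilon)$-grid coreset* of $D$ consists of a grid $G$, a subset $C\subseteq D$ and weights $\nu:C\to[0,\infty)$ such that:

1. every function $T$ that is constant on each cell satisfies $\sum_{(x,y)\in C}\nu(x,y)(T(x)-y)^2=\ell(D,T)$;
2. for every $k'\le k$, some $G$-tree with at most $(1+\varepsilon)k'$ leaves has loss at most $(1+\varepsilon)\,\mathrm{opt}_{k'}(D)$.

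A small grid coreset always exists, since one can take the thresholds of the optimal trees. The problem is to compute one quickly.

**Practical usage.** Replace the coordinates of $C$ by their bin indices and run any solver. The tree or forest that it returns has the same loss on $D$ as on the coreset. One coreset serves every $k'\le k$, so the number of leaves can also be tuned on it.

**Previous work.** For $d=1$, Guha, Koudas and Shim [4] gave a linear-time approximation scheme. For two-dimensional arrays, Muthukrishnan, Poosala and Suel [11] approximate the number of rectangles within constant factors in close to linear time. For general data, restricting to dyadic cuts gives fast algorithms, but increases the number of leaves by a factor of about $\log^dN$ [2, 15].

Kobourov et al. [9], following Ordyniak and Szeider [12], studied the case $\mathrm{opt}_k(D)=0$. They gave exact algorithms with running times $O(dN^{2d+1})$ and $(k^3d)^kN^{1+o(1)}$. They also ruled out time $f(d)N^{o(d/\log d)}$ under the Exponential Time Hypothesis (ETH), using trees with many leaves. When $d$ is unbounded the problem contains Hitting Set [12].

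Branch-and-bound methods solve shallow trees well in practice [10]. Heile et al. [5] bound the optimality gap of a given set of thresholds in terms of how closely it approximates all possible splits.

This leaves three questions. **(i)** Is there a near-linear time approximation scheme for arbitrary data when $d\ge2$? **(ii)** Can it avoid exponential dependence on $k$? **(iii)** Can it run on streamed or distributed data?

**Extensions.** Our bounds on the number of bins and on the loss use one property of squared error: the best loss of a single leaf does not decrease when points are added. They therefore hold for every nonnegative pointwise loss. For misclassification with a constant number of classes the running time is also unchanged, with class counts in place of sums of labels.

### 1.3 Our Contribution

For every fixed $d$ and $\varepsilon$, we answer all three questions positively.

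**(i)** Every dataset has a $(k,\varepsilon)$-grid coreset that can be computed deterministically in time $O(N\log N)+k^{O(\log\log k)}\log^{2d+2}N$. The trees of Definition 2 are found within the same time; see Theorem 7. To our knowledge such a scheme is new even for $d=2$ and $\mathrm{opt}_k(D)=0$.

**(ii)** In particular, the smallest tree that fits $D$ exactly is approximated within a factor $1+\varepsilon$, with $k$ its number of leaves. The minimum over $k$-trees of the cost-complexity objective $\ell(D,T)+\lambda\cdot\mathrm{leaves}(T)$ of [3] is also matched within $1+\varepsilon$, for all $\lambda\ge 0$ at once.

**(iii)** The algorithm reads the data only through histograms. For coordinates in $\{1,\dots,n\}$ it needs $O(k\log n)$ passes or communication rounds.

**(iv)** We prove a merging theorem for forests, which does not refer to any dataset; see Theorem 6.

**(v)** With at most $k$ leaves in the output, ETH rules out any multiplicative approximation in time $N^c2^{o(k)}$ with $c$ independent of $d$; see Theorem 8.

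### 1.4 Novel technique: merging a forest into one tree

On a coarse grid, a threshold that falls inside a bin can be evaluated optimistically by ignoring the points in that bin. This lower bound is also used in [10]. If no optimistic tree is much better than the best $G$-tree, the grid is good enough. Otherwise we refine the ignored bins.

The danger is that there are very many good-looking optimistic trees, each ignoring different bins. We show that this cannot happen. A large collection of such trees can be merged into a slightly larger tree that ignores nothing and is almost as good.

A simple way to merge trees is to cut at the median of their root thresholds. Half of the trees then describe the whole left part, and half describe the whole right part. This uses the same monotonicity as [9, 12]. However, it discards trees at every level, and the depth may be $k-1$.

Our new ingredient is a *patch*. It replaces a thin slab next to a cut by cross-sections of other trees, and so lets us forget how we reached the current box. We price each cut by the cross-section of its thinner side. These prices sum to only $O(dk)$, which allows enough patches to keep every chain of dependent decisions to length $O(\log k)$.

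### 1.5 Preliminaries

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and arithmetic has unit cost. Replacing coordinates by their ranks, we assume that the data lie in $[n]^d$, where $2\le n\le 2N$ is a power of two.

A *box* is a product of $d$ integer intervals. A *side* $s$ is one of the $2d$ signed coordinates $x_s=\pm x_j$. The extreme values of $x_s$ on a nonempty box $B$ are $\min_sB$ and $\max_sB$.

In a tree $T$ on a box $X$, each node $v$ has a nonempty box $B_v$ and a subtree $T_v$. Inner nodes are called *cuts*. The *restriction* $T|_A$ intersects all boxes with a box $A$, deletes the empty nodes, and contracts nodes that are left with one child.

A tree is *weighted* if each leaf has a weight $(1,\sigma)\in\mathbb R^2$ with $\sigma\ge0$. The first coordinate counts leaves and the second will measure loss. The *size* of the leaf is $1+\sigma$. The weight $\omega(T)$ and the size of a tree are sums over its leaves. A leaf keeps its weight under restriction. Vectors are compared coordinatewise, and $\mathbf 1=(1,1)$.

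**Paper organization.** Section 2 decides where patches are applied. Section 3 gives the merging theorem, Section 4 the coreset, and Section 5 the lower bound. Full proofs are in the appendix.

## 2 Ranking the Cuts

For a node $v$ of a weighted tree, let $\chi_0(v)$ be the size of $T_v$. For $j\in[d]$, define the *cross-section* $\chi_j(v)$ recursively:

- at a leaf, it is the size of the leaf;
- at a cut along axis $j$, it is the maximum over the two children;
- at any other cut, it is the sum over the two children.

The leaves of $T_v$ that meet a hyperplane $x_j=\alpha$ have total size at most $\chi_j(v)$. None of $\chi_0,\dots,\chi_d$ increases from a node to its child. For a cut $u$ along axis $j$, let $\mu(u)$ be the smaller $\chi_j$ of its two children, and let $p(u)$ be the smaller $\chi_0$.

The *branches* of a downward path are the off-path children of its nodes, excluding the children of its last node. The path is *$(w,L')$-light* if its branches have total size at most $L'w$, and every branch of a cut along axis $j$ has $\chi_j\le w$.

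**Lemma 3 (Ranks).** Let $K\ge4$ be a power of two and $\rho\ge1$ an integer. Put
$$R=2^\rho,\qquad h=2(d+2)R,\qquad L=\rho\log^2K,\qquad C_0=2(d+2)(2d+1).$$
Every weighted tree of size at most $K$ has an *offset* $\phi\in[\rho]$ and integer *ranks* $r(u)\ge1$ for its cuts with the following properties. Write $w_i=2^{-\phi}R^i$, and call $\pi(u)=w_{r(u)-1}$ the *fee* of $u$.

1. The fees in any subtree $T_v$ sum to at most $C_0\chi_0(v)$. In the whole tree they sum to at most $C_0\chi_0(\mathrm{root})/\rho$.
2. A downward path of cuts of rank at most $i$ contains fewer than $h$ cuts of rank $i$. Every cut $u$ of rank $i$ has $p(u)\le Lw_i$.
3. A downward path that ends at a cut of rank $i$, and whose other nodes have smaller rank, is $(w_{i-1},2L)$-light.

**Overview of Lemma 3.** A cut gets a high rank if its cross-section is large, or if a high rank is needed to break up a long or heavy path. Its fee pays for patching the cuts of lower rank above it. Averaging over the offset, as in the shifting technique [1], makes the total fee small.

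## 3 Merging a Forest

Fix a finite list $\mathcal F$ of weighted trees on a box $X$, and an integer $\Lambda\ge1$.

**Definition 4 (Popular weights).** A vector $a$ is a *popular weight* for a nonempty box $B$ if at least $\Lambda$ trees of $\mathcal F$ have a leaf that contains $B$ and has weight at most $a$. We write $A\preceq a$ if there is a tree on the box $A$ whose leaves can be given popular weights with sum at most $a$. By convention, $\emptyset\preceq a$ for all $a\ge0$.

Two rules follow directly from the definition.

- If $A\preceq a$, $A'\subseteq A$ and $a\le a'$, then $A'\preceq a'$.
- If a cut splits $A$ into boxes $A_1\preceq a_1$ and $A_2\preceq a_2$, then $A\preceq a_1+a_2$.

The next lemma is the patch. It replaces the different end boxes of many paths by one common box. The fraction of paths that it keeps does not depend on their length.

**Lemma 5 (Alignment).** Let $w>0$, $L'\ge1$, $m\ge1$ and $q=2(34dL')^{2d}$. Assume that $Y\preceq4w\mathbf 1$ for every box $Y$ such that at least $m$ trees have size at most $2w$ when restricted to $Y$.

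Let $\mathcal P$ be a set of at least $q^{2d}m$ paths from distinct trees. Suppose that each is $(w,L')$-light and starts at a node whose box contains a box $Z$. Then there are a box $Z'\subseteq Z$ and at least $|\mathcal P|/q^{2d}$ of the paths such that the last node $u$ of each satisfies $Z'\subseteq B_u$ and, for every $a$,
$$Z'\preceq a\quad\Longrightarrow\quad Z\cap B_u\preceq a+8dw\mathbf 1 .$$

**Theorem 6 (Merging).** Let $\varepsilon\in(0,1]$ and let $K\ge4$ be a power of two. There is an integer $Q=Q(d,\varepsilon,K)$ with $\log Q\le2^{O(d^3/\varepsilon)}\log\log K$ such that the following holds.

Let $W=2^t\le K$ for an integer $t\ge0$, and let $A\subseteq X$ be a box. If at least $\Lambda Q^t$ trees of $\mathcal F$ have size at most $W$ when restricted to $A$, then one of these trees $T$ satisfies
$$A\preceq\omega(T|_A)+\varepsilon W\mathbf 1 .$$

Giving every leaf weight $(1,0)$ and taking $\Lambda$ proportional to $|\mathcal F|$ yields the statement in the abstract.

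**Some intuition behind Theorem 6.** Suppose the conclusion fails, and follow the failure down many trees at once. At each cut of the top rank, we align the trees by Lemma 5 and split at their median threshold. Each such step keeps a $1/\mathrm{polylog}\,K$ fraction of the trees. There are $O(\log K)$ ranks and a constant number of steps per rank, which gives the factor $K^{O(\log\log K)}$.

## 4 Coreset Construction

Given a grid $G$, use the bin indices as coordinates. An *optimistic tree* may have empty nodes, and has two kinds of cuts. Each cut names an axis $j$ and a bin $\theta$.

- An *exact* cut sends $x_j\le\theta$ to the left and $x_j>\theta$ to the right.
- A cut with a *gap* sends $x_j<\theta$ to the left and $x_j>\theta$ to the right, and drops the remaining points. The bin $\theta$ is its gap, and must contain at least two integers.

The loss of an optimistic tree is the sum, over its leaves, of the best loss of a constant on the points that reach the leaf.

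**Algorithm 1:** Grid-Coreset$(D,k,\varepsilon)$

1. Let $G$ have the single bin $[n]$ on each axis.
2. Repeat $k\log n$ times:
   - Set $H:=\emptyset$.
   - For $k'=1,\dots,k$:
     - Let $U$ be the least loss of a $G$-tree with at most $(1+\varepsilon)k'$ leaves.
     - While some optimistic tree with at most $k'$ leaves has loss less than $U/(1+\varepsilon)$ and no gap in $H$, add its gaps to $H$.
   - Split every bin of $H$ into two halves.
3. In each cell, choose at most three weighted data points with the same sums of $1$, $y$ and $y^2$ as the cell.
4. Return $G$ and the chosen points.

**Overview of Algorithm 1.** The while loop collects optimistic trees with disjoint gaps. By Theorem 6 it stops early, since otherwise the trees could be merged into a $G$-tree with loss below $U$. When it stops, $H$ meets the gaps of every optimistic tree that looks too good. So either the grid is already good, or the round locates some threshold of an optimal tree more precisely. Step 3 is the Carathéodory step of [7].

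**Theorem 7 (Coreset).** Fix $d\ge1$ and $\varepsilon\in(0,1]$. There is a constant $\Gamma\le2^{O(d^3/\varepsilon)}$ such that the following holds for every $k\ge4$, with $\kappa=k^{\Gamma\log\log k}$.

For every dataset $D$ of $N\ge2$ points, Algorithm 1 returns a $(k,\varepsilon)$-grid coreset with at most $\kappa\log N$ bins per axis and $|C|\le\kappa\log^dN$. The coreset, and the trees of Definition 2 for all $k'\le k$, are computed in time
$$O(N\log N+\kappa\log^{2d+2}N).$$
If the coordinates are given as integers in $[n]$, with $n\ge2$ a power of two, the algorithm can instead be run in $k\log n+1$ passes with $O(\kappa\log^{2d}n)$ words of memory.

## 5 Lower Bound

Theorem 7 allows $\varepsilon k$ additional leaves. Without them, even trees with $O(\log N)$ leaves are hard to find.

**Theorem 8.** Assume ETH. For every constant $c\ge1$ there is a dimension $d$ such that no algorithm decides whether $\mathrm{opt}_k(D)=0$, for $D\subseteq\mathbb R^d\times\{0,1\}$, in time $N^c2^{o(k)}$.

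An algorithm that returns a $k$-tree within any multiplicative factor of the optimal loss decides this question, so it is ruled out as well.

## 6 Conclusions and Future Work

In any fixed dimension, a nearly optimal decision tree can be trained from a small coreset that is computed in near-linear time, with no assumption on the data. The result is theoretical. Our bound on $\Gamma$ is very large, and we have not run experiments. Algorithm 1 does not use $\Gamma$, so it may collect far fewer bins than the bound allows.

The dependence on $k$ falls just short of polynomial, and we do not know whether the factor $\log\log k$ in the exponent is needed. Other open problems are to improve the dependence on $\varepsilon$, and to compete with the non-recursive partitions of [7] on arbitrary data.

## A Ranking the Cuts

We start with two sums and a standard marking procedure.

**Observation 9.** For every node $v$ of a weighted tree of size at most $K$,
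$$\sum_{u\in T_v}\mu(u)\le d\,\chi_0(v),\qquad\sum_{u\in T_v}p(u)\le\chi_0(v)\log K,$$
where the sums run over cuts.

*Proof.* The value $\chi_j(u)$ is the sum of $\chi_j$ over the children of $u$, minus $\mu(u)$ if $u$ cuts axis $j$. Telescoping shows that the cuts along axis $j$ have total $\mu$ equal to $\chi_0(v)-\chi_j(v)$. Summing over $j$ gives the first bound.

The size at least doubles from a smaller child to its parent. Each leaf has size at least 1, so it lies in a smaller child at most $\log K$ times. This gives the second bound. ∎

**Marking.** Given numbers $g(u)\ge0$ on the cuts, process the cuts bottom-up. Mark $u$ if $g$ sums to at least 1 over $u$ and the cuts that are joined to it from below through unmarked cuts only. These sets are disjoint for different marked cuts. Hence:

- each subtree $T_v$ contains at most $\sum_{u\in T_v}g(u)$ marks;
- $g$ sums to less than 1 on every downward path of unmarked cuts.

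**Proof of Lemma 3.** Fix any offset $\phi\in[\rho]$. Then $w_0\le1/2$ and $w_1\ge1$. Let $S_1$ be the set of all cuts. For $i\ge1$, run the marking procedure with
$$g_i(u)=\frac{[u\in S_i]}{h}+[\mu(u)>w_i]+[w_i<K]\,\frac{p(u)}{Lw_i},$$
where brackets denote indicators.

Put $\tau_0=Lw_i$ and $\tau_j=w_i$ for $j\in[d]$. Let $S_{i+1}$ consist of the marked cuts and the following ancestors. For each marked $u$ and each $j\in\{0,\dots,d\}$ with $\chi_j(u)\le\tau_j$, add the lowest ancestor of $u$ with $\chi_j>\tau_j$, if there is one.

Since $\chi_j$ is monotone along paths, applying this rule to an added cut produces no new cut. So the rule holds for every member of $S_{i+1}$. We call this the *closure property*.

Once $w_i\ge K$ we have $|S_{i+1}|\le|S_i|/2$, so the sets are eventually empty. Define $r(u)=\max\{i:u\in S_i\}$.

**Proof of (1).** Fix $v$ and put $Y_i=w_{i-1}|S_i\cap T_v|$. The fees in $T_v$ sum to at most $\sum_iY_i$. Let $J_i$ be the number of cuts of $T_v$ with $\mu>w_i$. Every cut has $\mu\ge1$, so $Y_1=w_0J_0$.

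Each mark contributes at most $d+2$ members of $S_{i+1}$, and every member in $T_v$ comes from a mark in $T_v$. By Observation 9,
$$Y_{i+1}\le\frac{Y_i}{2}+(d+2)\Big(w_iJ_i+[w_i<K]\frac{\chi_0(v)}{\rho\log K}\Big).$$
At most $\log K$ indices $i\ge1$ have $w_i<K$. Summing gives
$$\sum_iY_i\le2(d+2)\Big(\sum_{u\in T_v}b_\phi(u)+\frac{\chi_0(v)}{\rho}\Big),\qquad\text{where } b_\phi(u)=\sum_{i\ge0:\,w_i<\mu(u)}w_i .$$
The number $\sum_\phi b_\phi(u)$ is a sum of distinct powers of two below $\mu(u)$, so it is at most $2\mu(u)$.

With Observation 9, this gives the bound $C_0\chi_0(v)$ for every offset. For the whole tree, choose the offset that minimizes $\sum_ub_\phi(u)$. This sum is then at most $2d\chi_0(\mathrm{root})/\rho$, which gives the second bound.

**Proof of (2).** Cuts of rank at most $i$ are outside $S_{i+1}$, so they are unmarked in round $i$. Thus $g_i$ sums to less than 1 on the path. The first term of $g_i$ bounds the number of cuts of rank $i$. The third term gives $p(u)\le Lw_i$ if $w_i<K$, and this inequality is trivial otherwise.

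**Proof of (3).** If $i=1$, the path is a single node. Let $i\ge2$, put $w=w_{i-1}$, and let $u\in S_i$ be the last node. Every other node $z$ of the path is outside $S_i$. It is therefore unmarked in round $i-1$, and $\mu(z)\le w$.

Suppose $z$ cuts axis $j$ and its branch has $\chi_j>w$. Then its child on the path has $\chi_j\le w$, and so does $u$. Hence $z$ is the lowest ancestor of $u$ with $\chi_j>w$. The closure property gives $z\in S_i$, a contradiction.

It remains to bound the total size of the branches. This is trivial if $w\ge K$. Otherwise $\sum_zp(z)<Lw$. Let $z^*$ be the first node whose branch is strictly larger than its child on the path. The branches before $z^*$, or all branches if there is no such node, have total size less than $Lw$.

The child of $z^*$ on the path has size $p(z^*)\le Lw$. By the closure property for $j=0$, also $\chi_0(z^*)\le Lw$. So the remaining branches have total size at most $Lw$. ∎

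## B Merging a Forest

**Proof of Lemma 5.** Write $B(P)$ for the box of the last node of a path $P$. Call a side $s$ *settled* if $\min_sB(P)\le\min_sZ$ for all $P\in\mathcal P$. If $Z$ is empty or all sides are settled, then $Z\subseteq B(P)$ for all $P$.

Otherwise, provided $|\mathcal P|\ge qm$, we find a subfamily $\mathcal C$ of at least $|\mathcal P|/q$ paths and a box $Z_1\subseteq Z$ with two properties. First, $Z_1$ is empty or one more side is settled. Second, for all $P\in\mathcal C$,
$$Z_1\cap B(P)\preceq a\quad\Longrightarrow\quad Z\cap B(P)\preceq a+4w\mathbf 1.\tag{1}$$
Settled sides stay settled, so at most $2d$ such steps prove the lemma.

**Choosing the subfamily.** Let $e_s(P)=\max\{\min_sZ,\min_sB(P)\}$. Fix an unsettled side $s_0$, and let $\theta$ be a median of the values $e_{s_0}(P)$.

For a path $P$, a side $s$ and an integer $\xi$, consider the leaves below the branches of $P$ whose boxes have $\min_s=\xi$ or $\max_s=\xi$. Their total size is the *load* of $\xi$. The loads of a path on one side sum to at most $2L'w$.

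For each unsettled $s$, greedily partition the integers from $\min_sZ$ to $\max_sX$ into intervals. Each interval is a single integer, or has average load over $\mathcal P$ at most $w/(8d)$. Any two consecutive intervals together exceed this load, so there are at most $32dL'+1$ intervals. On side $s_0$, also split the partition after $\theta$. Each side now has at most $34dL'$ intervals.

At least half of the paths have $e_{s_0}\le\theta$. Among them, choose a family $\mathcal C$ of at least $|\mathcal P|/q$ paths whose values $e_s$ lie in one common interval $I_s=[\alpha_s,\beta_s]$ for every unsettled $s$. Note that $\beta_{s_0}\le\theta$.

We will take $Z_1=Z\cap\{x_s\ge\beta_s\}$ for some unsettled $s$, which settles $s$ for $\mathcal C$. If $\alpha_s=\beta_s$ for some unsettled $s$, choose that side. Then $Z_1\cap B(P)=Z\cap B(P)$ for $P\in\mathcal C$, and (1) holds.

So assume that $\alpha_s<\beta_s$ for every unsettled $s$. For such a side, define the slab
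$$Y_s=\{x\in Z:\ x_s<\beta_s,\ \text{and}\ x_{s'}\ge\alpha_{s'}\text{ for all unsettled }s'\}.$$
For $P\in\mathcal C$, the part of $Z\cap B(P)$ with $x_s<\beta_s$ lies in $Y_s$. To prove (1), it therefore suffices to find one unsettled $s$ with $Y_s\preceq4w\mathbf 1$.

**Patching a slab.** Call $P\in\mathcal P$ a *helper* if $e_{s_0}(P)\ge\theta$ and its total load on the intervals $I_s$ is at most $w$. The average total load is at most $w/4$. By Markov's inequality, at least a quarter of the paths are helpers.

Fix a helper. Let $v$ be its first node with $\min_sB_v\ge\beta_s$ for some unsettled $s$. The last node satisfies this for $s_0$, so $v$ exists. The first node does not, because its box contains $Z$. So $v$ has a parent $z$ on the path, and $z$ cuts the axis of $s$.

The slab $Y_s$ is disjoint from $B_v$. Hence every leaf that meets it lies below the branch of $z$, or below an earlier branch.

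- A leaf below the branch of $z$ that meets $Y_s$ either meets the hyperplane $x_s=\alpha_s$, or has $\min_s\in I_s$. The leaves of the first kind have total size at most $w$, because the path is light.
- An earlier branch lies below its sibling $v'$ in some coordinate $x_{s'}$, so all its points have $x_{s'}<\min_{s'}B_{v'}$. If $s'$ is settled, the branch misses $Z$. Otherwise $\min_{s'}B_{v'}<\beta_{s'}$ by the choice of $v$, so each of its leaves that meets $Y_s$ has $\max_{s'}\in I_{s'}$.

Apart from the leaves on the hyperplane, all these leaves are counted in the helper's load on the intervals. Its tree therefore has size at most $2w$ when restricted to $Y_s$.

At least $|\mathcal P|/(8d)\ge m$ helpers share the same side $s$. The assumption of the lemma gives $Y_s\preceq4w\mathbf 1$. ∎

**Proof of Theorem 6.** Take $\rho=\lceil(8d+1)C_0/\varepsilon\rceil$ and the constants $R,h,L$ of Lemma 3. Take $q$ from Lemma 5 with $L'=2L$. Define
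$$C_1=1+(8d+1)C_0,\qquad Q_0=8d\,q^{2d}(C_1LR+1)^2,\qquad Q=\rho\,Q_0^{\,h}.$$
Since $\rho=O(d^3/\varepsilon)$, the number $Q$ satisfies the stated bound.

We use induction on $t$. The claim is trivial if $A$ is empty. Restricting all trees to $A$ changes nothing for sub-boxes of $A$, so assume $X=A$. If $t=0$, then $\Lambda$ trees consist of one leaf of weight $(1,0)$, and the claim holds.

Let $t\ge1$. Apply Lemma 3 to each of the given trees of size at most $W$, and keep at least $\Lambda Q^t/\rho$ of them that have the same offset. Give each of their nodes the budget
$$\Psi(v)=\omega(T_v)+(8d+1)\sum_{u\in T_v}\pi(u)\,\mathbf 1 .$$
By Lemma 3(1),
$$\Psi(v)\le C_1\chi_0(v)\mathbf 1,\qquad\Psi(\mathrm{root})\le\omega(T)+\varepsilon W\mathbf 1.\tag{2}$$

**The available patches.** Let $I$ be the largest rank in the kept trees, or $0$ if they have no cuts. For $1\le i\le I$, put
$$t_i=\max\{0,\log(2w_{i-1})\},\qquad m_i=\Lambda Q^{t_i}.$$
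By (2), every fee is at most $W/9$. Hence $0=t_1<t_2<\dots<t_I\le t-1$.

The assumption of Lemma 5 holds with $w=w_{i-1}$ and $m=m_i$. If $2w\ge1$, it follows from the induction hypothesis for $t_i$. If $2w<1$, the box in question is empty.

Put $M_0=\Lambda$ and $M_i=Q_0^{\,h}m_i$. Then $M_{i-1}\le m_i$, and we have kept at least $M_I$ trees.

**Bad nodes.** A node $v$ is *$Z$-bad* if $Z\cap B_v\preceq\Psi(v)$ fails. If $Z'\subseteq Z$, every $Z'$-bad node is $Z$-bad. A *$Z$-bundle* is a set of $Z$-bad nodes from distinct kept trees whose boxes all contain $Z$.

An *$i$-exit* of $v$ is a cut $u$ of $T_v$ of rank greater than $i$, such that all other nodes on the path from $v$ to $u$ have rank at most $i$. We allow $u=v$.

**Claim.** For $0\le i\le I$ and every box $Z$, every $Z$-bundle of at least $M_i$ nodes contains a node with a $Z$-bad $i$-exit.

The claim implies the theorem. There are no $I$-exits, so the roots do not form an $A$-bundle. Some root is therefore not $A$-bad, and (2) gives the conclusion.

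**Proof of the claim.** We use induction on $i$. Let $i=0$. A cut is its own $0$-exit, so it suffices to rule out a bundle of at least $\Lambda$ leaves. Leaf weights are totally ordered, and the largest weight in such a bundle is popular for $Z$. The leaf with that weight is then not bad.

Let $i\ge1$ and $w=w_{i-1}$. Call a $Z$-bundle *trapped* if none of its nodes has a $Z$-bad $i$-exit. From a trapped bundle $\mathcal V$ with $|\mathcal V|\ge Q_0m_i$, we construct a deeper trapped bundle with at least $|\mathcal V|/Q_0$ nodes.

*Step 1: descend to rank $i$.* By the claim for $i-1$, fewer than $M_{i-1}\le|\mathcal V|/2$ nodes of $\mathcal V$ lack a $Z$-bad $(i-1)$-exit. For each of the others, choose such an exit $u$. It has rank exactly $i$, because $\mathcal V$ is trapped.

*Step 2: align.* By Lemma 3(3), the paths to these exits are $(w,2L)$-light. Lemma 5 gives a box $Z'\subseteq Z$ and at least $|\mathcal V|/(2q^{2d})$ exits $u$ with $Z'\subseteq B_u$.

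Let $u^-$ be a child of $u$ of size $p(u)$, and let $u^+$ be the other child. The node $u$ is $Z$-bad, and $\Psi(u)=\Psi(u^-)+\Psi(u^+)+(8d+1)w\mathbf 1$. So Lemma 5 also shows that
$$Z'\preceq\Psi(u^-)+\Psi(u^+)+w\mathbf 1\quad\text{fails.}\tag{3}$$

*Step 3: split at the median.* Write $B_{u^-}=B_u\cap\{x_s<\theta_u\}$ for a side $s$. Let $a$ be $\Psi(u^-)$ with each coordinate rounded up to a multiple of $w$. By (2) and Lemma 3(2), there are at most $2d(C_1LR+1)^2$ possible pairs $(s,a)$. Keep the exits with the most common pair. Let $\theta$ be a median of their thresholds $\theta_u$, and put
$$Z^-=Z'\cap\{x_s<\theta\},\qquad Z^+=Z'\cap\{x_s\ge\theta\}.$$

- If $Z^-\preceq a$ fails, the nodes $u^-$ with $\theta_u\ge\theta$ form a $Z^-$-bundle.
- If $Z^-\preceq a$ holds, the nodes $u^+$ with $\theta_u\le\theta$ form a $Z^+$-bundle. Indeed, $Z^+\preceq\Psi(u^+)$ would give $Z'\preceq a+\Psi(u^+)$, contradicting (3).

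In both cases the new bundle has at least $|\mathcal V|/Q_0$ nodes. It is trapped, because its box lies in $Z$ and every $i$-exit of a new node is an $i$-exit of the corresponding old node.

Starting from a trapped bundle of at least $M_i$ nodes, we can repeat this construction $h$ times and retain a node. In its tree we have then followed a path of cuts of rank at most $i$, of which $h$ have rank $i$. This contradicts Lemma 3(2). ∎

## C Coreset Construction

**Proof of Theorem 7.**

**Correctness.** Every tree found in the while loop has a gap. Otherwise it would be a $G$-tree with at most $k'$ leaves and loss below $U$. So $H$ grows in each iteration, and the loop ends.

Suppose the final grid violates Definition 2(2) for some $k'$, and let $T^*$ be an optimal $k'$-tree. Grids only become finer, so $U>(1+\varepsilon)\ell(D,T^*)$ in every round.

In any round, turn $T^*$ into an optimistic tree. A threshold between bins gives an exact cut, and a threshold inside a bin gives a cut with that bin as its gap. Each leaf only loses points, so this tree has loss at most $\ell(D,T^*)<U/(1+\varepsilon)$. When the while loop ends, one of its gaps must therefore be in $H$.

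Thus every round halves a bin that has a threshold of $T^*$ in its interior. This can happen at most $(k-1)\log n$ times, but there are $k\log n$ rounds. The contradiction proves Definition 2(2).

The loss of a constant on a cell is determined by the sums of $1$, $y$ and $y^2$. By Carathéodory's theorem for cones in $\mathbb R^3$, three points with nonnegative weights reproduce these sums. This proves Definition 2(1).

**Length of the while loop.** Let $K$ be the least power of two that is at least $2k$. Let $Q$ be given by Theorem 6 for $K$ and $\varepsilon/4$, and put
$$M=(d+1)Q^{\log K}=k^{2^{O(d^3/\varepsilon)}\log\log k}.$$
Suppose one while loop finds $M$ trees. Their sets of gaps are pairwise disjoint. Let $\sigma$ be the largest of their losses, so that $(1+\varepsilon)\sigma<U$.

Turn each of them into an ordinary tree on the box $X$ of bin indices, by making every cut exact and removing empty nodes. If a leaf had optimistic loss $z$, give it weight $(1,k'z/\sigma)$, or $(1,0)$ if $\sigma=0$. Each tree has weight at most $k'\mathbf 1$, and hence size at most $2k'$.

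Apply Theorem 6 with $\Lambda=d+1$ and the power of two $W\in[2k',4k')$. We obtain a $G$-tree whose leaves have popular weights with sum at most $(1+\varepsilon)k'\mathbf 1$. In particular, it has at most $(1+\varepsilon)k'$ leaves.

Let $B$ be one of its leaves, with popular weight $(a_1,a_2)$. On each axis, the highest bin of $B$ is a gap of at most one of the $M$ trees. So among the $d+1$ trees that witness popularity, one has none of these $d$ bins as a gap.

In that tree, $B$ lies inside the original optimistic leaf. Indeed, if $B\subseteq\{x_j\le\theta\}$ and $\theta$ is not the highest bin of $B$, then $B\subseteq\{x_j<\theta\}$. The best constant on $B$ therefore has loss at most $a_2\sigma/k'$.

Summing over the leaves gives $U\le(1+\varepsilon)\sigma$, a contradiction. Hence each while loop finds fewer than $M$ trees. The number of bins on an axis is then at most $b=1+k^3M\log n$, and $|C|\le3b^d$.

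**Computational time.** Computing ranks takes $O(N\log N)$ time. We maintain the three sums of each cell, and the list of points in each bin. Halving a bin takes constant time per point in it. Each point takes part in at most $d\log n$ halvings, so all updates take $O(N\log N)$ time.

After computing prefix sums, the best loss of a constant on any box of cells is available in constant time. The best optimistic tree with no gap in $H$ is found by dynamic programming over pairs of a box and a number of leaves. For each pair we try every allowed cut and every division of the leaves between its children. This takes $O(k^2b^{2d+1})$ time. Allowing only exact cuts computes $U$ and the final trees.

There are $O(k^2M\log n)$ such computations. Step 3 takes constant time per point: insert the points one at a time, and eliminate a linear dependence whenever a cell holds four. For a suitable $\Gamma$, this gives the stated bounds on size and time.

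**Streaming.** A round needs only the sums of the current cells. These take one pass to compute, and they can be added across machines. One more pass performs Step 3. The memory is dominated by the dynamic programming table, which has $O(kb^{2d})$ entries. ∎

## D Lower Bound

All notation in this section is local. In 1-in-3-SAT, each clause has three literals and exactly one of them must be true. The sparsification lemma [6] and the linear-size reduction from 3-SAT [14] give the following consequence of ETH. There is a $\delta>0$ such that 1-in-3-SAT with $m$ clauses and $q\le3m$ variables cannot be solved in time $O(2^{\delta m})$.

**Proof of Theorem 8.** Fix an integer $g>2c/\delta$. Divide the clauses into $g$ blocks of at most $\lceil m/g\rceil$ clauses, and put $E=4^{\lceil m/g\rceil}$.

**Registers.** Each block has two *registers*, with one base-4 digit per clause. For a variable $t\in[q]$, a value $b\in\{0,1\}$ and a register $r\in[2g]$, define a number $v_{t,b,r}$. In the first register of a block, each digit counts the literals of $t$ in that clause that are true under $b$. In the second register it counts those that are false.

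The target $z_r$ has all digits 1 in a first register, and all digits 2 in a second register. For any assignment, the two register sums of a block add up to the number with all digits 3, and no carries occur. Hence $(b_t)$ is a solution if and only if
$$\sum_tv_{t,b_t,r}\ge z_r\quad\text{for all }r,\tag{4}$$
and in that case equality holds. All partial sums are less than $E$.

**The dataset.** There are $d=4g+3$ axes: two choice axes $e_0,e_1$, an axis $f$, and two axes for each register. We write $x_{t,r}$ for the axis of register $r$ that corresponds to the parity of $t$. Labels are taken modulo 2.

For each stage $t=0,\dots,q$ we create pairs of points $P,P'$ with labels $t$ and $t+1$. Every coordinate not listed equals $(q+2)E$. The range $[\alpha,\beta]$ is $[0,0]$ if $t=0$, it is $[z_r,z_r]$ if $t=q$, and it is $[0,E-1]$ otherwise.

| Pair | $P$ (label $t$) | $P'$ (label $t+1$) |
|---|---|---|
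| Choice, $t\ge1$ | $e_0=e_1=t$ | $e_0=e_1=t-1$ |
| Register $r$ | $x_{t,r}=tE+\alpha-1$, $f=t-1$ | $x_{t,r}=tE+\beta$, $f=t-1$ |
| Sweep | $f=t$ | $f=t-1$ |
| Transition $(r,b,a)$, $t\ge1$ | $e_{1-b}=t$, $x_{t-1,r}=x_{t,r}=tE-1$, $f=t-1$ | $e_{1-b}=t-1$, $x_{t-1,r}=(t-1)E+a$, $x_{t,r}=tE+a+v_{t,b,r}$, $f=t-1$ |

There is a transition pair for every register $r$, value $b$ and integer $a\ge0$ with $a+v_{t,b,r}<E$. Let $k-1=q+(q+1)(2g+1)$, the number of pairs of the first three kinds. We may assume that every cut tests whether a coordinate is less than an integer threshold.

**A zero-loss $k$-tree gives a solution.** Every pair must be separated by some cut. No cut separates two pairs of the first three kinds. So the tree has exactly one cut for each of them, and no other cuts.

At stage $t\ge1$ it therefore cuts exactly one choice axis $e_{b_t}$ at threshold $t$. At every stage it cuts $x_{t,r}$ at a threshold $tE+\theta_{t,r}$, where $0\le\theta_{t,r}<E$, $\theta_{0,r}=0$ and $\theta_{q,r}=z_r$.

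We claim that $\theta_{t,r}\le\theta_{t-1,r}+v_{t,b_t,r}$. This is trivial if the right side is at least $E$. Otherwise, consider the transition pair with $b=b_t$ and $a=\theta_{t-1,r}$. No cut of the tree on $e_{1-b}$ or $x_{t-1,r}$ separates it. So the stage-$t$ cut on $x_{t,r}$ does, which proves the claim. Summing over $t$ gives (4).

**A solution gives a zero-loss $k$-tree.** Let $\theta_{t,r}=\sum_{t'\le t}v_{t',b_{t'},r}$. Build a chain of cuts, each of which sends its lower side to a leaf. Stage $t$ makes the following cuts, in order.

1. If $t\ge1$, cut $e_{b_t}$ at $t$, with leaf label $t+1$.
2. For each $r$, cut $x_{t,r}$ at $tE+\theta_{t,r}$, with leaf label $t$.
3. Cut $f$ at $t$, with leaf label $t+1$.

The final leaf has label $q$.

A point of stage $t$ can reach a leaf of an earlier stage in only one way. It is the point $P'$ of a transition pair with $a<\theta_{t-1,r}$, and it receives the label $t-1\equiv t+1$, which is correct. The remaining points are also labeled correctly:

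- For a choice or sweep pair, $P'$ is caught by cut 1 or cut 3, respectively. The point $P$ is caught by the same kind of cut in the next stage, or by the final leaf if $t=q$.
- For a register pair, $P$ is caught by a cut of type 2, and $P'$ by cut 3.
- For a transition pair, $P$ is caught by a cut of type 2. If $b_t\ne b$, then $P'$ is caught by cut 1. Otherwise $\theta_{t,r}\le a+v_{t,b,r}$, so $P'$ passes the cuts of type 2 and is caught by cut 3.

**Running time.** We have $N=O(gqE)$ and $k=O(gm)$. An algorithm with running time $N^c2^{o(k)}$ in dimension $4g+3$ would solve 1-in-3-SAT in time $2^{2cm/g+o(m)}$. Since $2c/g<\delta$, this contradicts ETH. ∎
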